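\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Part}{\mathcal{P}}

\begin{document}

\title[A Short Optimality Proof for the Partition-based Method]
{A Short Optimality Proof for the Generalized Adaptive Partition-based Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A two-stage stochastic program with fixed recourse can be relaxed by
partitioning its outcomes and averaging the data over each cell.
Ram\'irez-Pico \& Moreno proved that a solution of this relaxation solves the
original program if the optimal dual variables satisfy two zero-covariance
conditions on every cell. We prove their theorem, for general distributions and
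countable partitions, in three displayed lines. Besides elementary properties
of expectation, the only tool is linear programming duality. When the
conditions fail, the same lines bound the loss of optimality.
\end{abstract}

\maketitle

\section{Introduction}

Consider the two-stage stochastic program
\begin{equation}\label{original}
\min_{x\in\X} f(x),\qquad f(x):=c^\top x+\E[\Q(x,\xi)],
\end{equation}
where $\X\subseteq\R^n$ is any non-empty set, the data $\xi=(h^\xi,T^\xi)$ are
random on a probability space $(\Omega,\mathcal{A},\Prob)$, and
\begin{equation}\label{subproblem}
\Q(x,\xi):=\min\{q^\top y \mid Wy=h^\xi-T^\xi x,\ y\ge0\},
\end{equation}
with value $+\infty$ in case of infeasibility. The matrix $W$ and the cost $q$
are deterministic. We assume that \eqref{subproblem} has a finite value for at
least one $x$ and one outcome.

Let $\Part$ be a finite or countable measurable partition of $\Omega$, whose
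cells of probability zero are ignored. For $P\in\Part$, put
$\xi^P=(h^P,T^P):=\E[\xi|P]$. Keeping one averaged scenario per cell gives the
\emph{aggregated problem}
\begin{equation}\label{aggregated}
\min_{x\in\X} f_\Part(x),\qquad
f_\Part(x):=c^\top x+\sum_{P\in\Part}\Prob(P)\,\Q(x,\xi^P).
\end{equation}
We require only the integrability that gives these problems a meaning: $\xi$ is
integrable on each cell, and for $x\in\X$ neither the expectation in
\eqref{original} nor the series in \eqref{aggregated} has the form
$\infty-\infty$.

The main theorem of Ram\'irez-Pico \& Moreno \cite[Theorem~3.4]{RM} gives
conditions under which a solution of \eqref{aggregated} also solves
\eqref{original}. It justifies the stopping rule of their generalized adaptive
partition-based method (GAPM). This note contributes a shorter proof of the
full theorem, with fewer ingredients.

Section~\ref{sec:lit} describes the earlier proofs and what is borrowed from
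them. Section~\ref{sec:proof} contains the complete argument.
Section~\ref{sec:alg} draws a consequence for the algorithm, and
Section~\ref{sec:end} concludes.

\section{Literature Review}\label{sec:lit}

Madansky \cite{Mad} studied the lower bound obtained by replacing a random
right-hand side with its mean, and gave conditions for equality. Refining this
bound over a partition is also classical; see Birge \& Wets \cite{BW}.
Espinoza \& Moreno \cite{EM} let dual solutions guide the refinement when
minimizing conditional value-at-risk. Song \& Luedtke \cite{SL} developed this
approach for fixed recourse and finitely many scenarios, merging scenarios
that share an optimal dual solution.

Ram\'irez-Pico \& Moreno \cite{RM} treated general distributions by means of
conditions \eqref{cond} below. We keep their overall plan, which is to show
that \eqref{aggregated} is a relaxation that is tight at its minimizer.
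Forcier \& Lecl\`ere \cite{FL} later used the normal fan of the dual polyhedron
to characterize the partitions that are tight at a given point, and proved
convergence of the method.

The argument closest to ours is that of Ram\'irez-Pico, Ljubi\'c \& Moreno
\cite[Propositions~2 and~3]{RLM}, for a Benders master problem with finitely
many scenarios. They average the cuts given by one dual vector, and they insert
each scenario's dual solution into an aggregated cut. These two steps are
finite counterparts of lines \eqref{lower} and \eqref{upper} below.

Both lines are also familiar in convex analysis. The first is the usual proof
of Jensen's inequality for a supremum of linear functions. The second is the
argument behind the converse Jensen inequality of Dragomir \& Goh \cite{DG},
with a dual solution in place of the gradient.

\section{Optimality of the Aggregated Problem}\label{sec:proof}

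Let $\Lambda:=\{\lambda\mid W^\top\lambda\le q\}$. We use the duality theorem
of linear programming \cite[Section~4.3]{BT} in the following form. If the
program on the left of \eqref{duality} has a finite value for some $b$, as we
have assumed, then $\Lambda\neq\emptyset$ and
\begin{equation}\label{duality}
\min\{q^\top y\mid Wy=b,\ y\ge0\}=\sup_{\lambda\in\Lambda}\,b^\top\lambda
\qquad\text{for every } b,
\end{equation}
both sides being $+\infty$ when the program is infeasible. In particular,
$\Q(x,\cdot)$ is lower semicontinuous and bounded below by a linear function,
so $\E[\Q(x,\xi)|P]$ exists in $(-\infty,+\infty]$.

\subsection{Scenario and aggregated subproblems on one cell}

An \emph{optimal dual solution} of $\Q(x,\xi)$ is a vector
$\hat\lambda^\xi\in\Lambda$ that attains the supremum in \eqref{duality} for
$b=h^\xi-T^\xi x$. The conditions of \cite{RM}, at a point $x$ and on a cell
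$P$, are that the following expectations exist, are finite, and satisfy
\begin{subequations}\label{cond}
\begin{align}
\E\big[(h^\xi)^\top\hat\lambda^\xi\,\big|\,P\big]
  &=(h^P)^\top\,\E\big[\hat\lambda^\xi\,\big|\,P\big],\label{condh}\\
x^\top\E\big[(T^\xi)^\top\hat\lambda^\xi\,\big|\,P\big]
  &=x^\top(T^P)^\top\,\E\big[\hat\lambda^\xi\,\big|\,P\big].\label{condT}
\end{align}
\end{subequations}

\begin{proposition}\label{cell}
For all $x\in\X$ and $P\in\Part$, we have $\Q(x,\xi^P)\le\E[\Q(x,\xi)|P]$. The
reverse inequality holds if, on $P$, the subproblems $\Q(x,\xi)$ have optimal
dual solutions $\hat\lambda^\xi$ satisfying \eqref{cond}.
\end{proposition}

\begin{proof}
Write $b:=h^\xi-T^\xi x$ and $\bar b:=\E[b|P]=h^P-T^Px$. By \eqref{duality},
\begin{equation}\label{lower}
\Q(x,\xi^P)=\sup_{\lambda\in\Lambda}\E\big[b^\top\lambda\,\big|\,P\big]
\le\E\big[\Q(x,\xi)\,\big|\,P\big],
\end{equation}
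because $b^\top\lambda\le\Q(x,\xi)$ for each $\lambda\in\Lambda$ and each
outcome. Under \eqref{cond},
\begin{equation}\label{upper}
\E\big[\Q(x,\xi)\,\big|\,P\big]
=\E\big[b^\top\hat\lambda^\xi\,\big|\,P\big]
=\E\big[\bar b^\top\hat\lambda^\xi\,\big|\,P\big]
\le\Q(x,\xi^P).
\end{equation}
The first equality is the optimality of $\hat\lambda^\xi$, and the second is
\eqref{condh} minus \eqref{condT}. The inequality holds outcome by outcome, by
\eqref{duality}, since $\hat\lambda^\xi\in\Lambda$.
\end{proof}

\subsection{Optimality of a partition}

It remains to add up the cells.

\begin{theorem}[Ram\'irez-Pico \& Moreno]\label{main}
Let $x^*$ solve \eqref{aggregated}. Suppose that, on every $P\in\Part$, the
subproblems $\Q(x^*,\xi)$ have optimal dual solutions satisfying \eqref{cond}
at $x^*$. Then $x^*$ solves \eqref{original}, and the two problems have the
same optimal value.
\end{theorem}

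\begin{proof}
Let $x\in\X$. Multiply \eqref{upper} at $x^*$ and \eqref{lower} at $x$ by
$\Prob(P)$, and sum over $P$. By total expectation, this gives the outer
inequalities in
\begin{equation}\label{chain}
f(x^*)\le f_\Part(x^*)\le f_\Part(x)\le f(x).
\end{equation}
The middle one is the optimality of $x^*$ for \eqref{aggregated}. Taking
$x=x^*$ shows that the values agree.
\end{proof}

We now compare this with the earlier arguments. The proof in \cite{RM} also
uses duality, and it has four further steps. It shows that the averaged
multiplier is dual feasible, proves convexity of the recourse function by
combining primal solutions, invokes the multivariate Jensen inequality, and
takes a minimizer of \eqref{original}. Here the first step disappears because
\eqref{upper} compares before it averages. The second and third are replaced
by the single line \eqref{lower}. The fourth is unnecessary, as \eqref{chain}
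shows that a minimizer exists.

The proof in \cite{RLM} describes $\Lambda$ by extreme points and rays,
introduces one auxiliary variable per scenario, and relies on both the
multi-cut and the single-cut Benders reformulations. Its master problem keeps
the feasibility cuts of every individual scenario. None of this is needed
above: the distribution is general, $\Lambda$ may have no extreme point, and
infeasible subproblems require no separate case. We also make no use of the
polyhedral geometry in \cite{FL}.

Finally, neither half of Proposition~\ref{cell} is a detour: whenever
$\Q(x,\xi^P)$ is finite, each is itself an instance of Theorem~\ref{main}. To
see this, let $b$ be as in the proof of the proposition. On the probability
space $P$, with its trivial partition, take a first-stage variable
$t\in\{0,1\}$ with cost $-\Q(x,\xi^P)\,t$ and data $(h,T)=(0,-b)$. The
aggregated objective vanishes at both points. The true objective is $0$ at
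$t=0$ and $\E[\Q(x,\xi)|P]-\Q(x,\xi^P)$ at $t=1$. The theorem at $t=0$, with
any constant $\lambda\in\Lambda$, gives the first half. At $t=1$, with the
given $\hat\lambda^\xi$, it gives the second.

\section{A Consequence for the Algorithm}\label{sec:alg}

At an intermediate iteration of GAPM, conditions \eqref{cond} may fail. They
were used only for the second equality in \eqref{upper}, so the error in that
equality controls the quality of the current solution.

\begin{corollary}\label{gap}
Let $x^*$ solve \eqref{aggregated}, put $b:=h^\xi-T^\xi x^*$, and let
$\hat\lambda^\xi$ be optimal dual solutions of $\Q(x^*,\xi)$ such that
$\hat\lambda^\xi$ and $b^\top\hat\lambda^\xi$ are integrable on each cell.
Define
\[
\lambda^P:=\E[\hat\lambda^\xi|P],\qquad
\gamma_P:=\E[b^\top\hat\lambda^\xi|P]-\E[b|P]^\top\lambda^P .
\]
Then $\gamma_P\ge0$, with equality if and only if $\lambda^P$ is an optimal
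dual solution of $\Q(x^*,\xi)$ almost surely on $P$. If
$\Gamma:=\sum_{P}\Prob(P)\gamma_P$ is finite, then $f(x^*)\le f(x)+\Gamma$ for
all $x\in\X$.
\end{corollary}

\begin{proof}
Averaging $W^\top\hat\lambda^\xi\le q$ gives $\lambda^P\in\Lambda$. Thus
$\gamma_P=\E[\Q(x^*,\xi)-b^\top\lambda^P\,|\,P]$ is the mean of a non-negative
random variable, which proves the first claim. Without \eqref{cond}, line
\eqref{upper} becomes $\E[\Q(x^*,\xi)|P]\le\Q(x^*,\xi^P)+\gamma_P$. Summing
gives $f(x^*)\le f_\Part(x^*)+\Gamma$, and the rest of \eqref{chain} is
unchanged.
\end{proof}

In particular, conditions \eqref{cond} force almost all outcomes of a cell to
share an optimal dual solution. This is the criterion of \cite{SL}, up to null
sets; compare also \cite{FL}. What \eqref{cond} offers is a way to recognize
this situation from dual solutions that need not coincide.

\section{Conclusions}\label{sec:end}

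The optimality theorem of GAPM follows from the fact that all subproblems have
the same dual feasible set. Testing each fixed dual vector on the scenarios
gives the lower bound, and testing the scenarios' dual solutions on the
averaged data makes it tight. The earlier proofs were already elementary, and
we claim no new inequality. The simplification is that these two observations
suffice by themselves for the theorem in its full generality.

\end{document}
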